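# Higher Conditional Moments of an Exchangeable Pair and Approximations of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein, Diaconis, Holmes and Reinert approximate the law of a real random variable by a density built from two conditional moments of the increment of an exchangeable pair, and give an identity for the error. We build a density from $k\ge 2$ conditional moments and bound the error.

Suppose that the increments have size $\delta$, as measured by a conditional moment of order $2k+1$. Suppose also that the first $k$ conditional moments are smooth on a unit scale much larger than $\delta$, with the drift controlled by the second moment. Then the relative error for smooth test functions is of order $\delta^{2k-2}$ per unit length. The constants depend only on $k$, and the density may have any number of modes. No method using only these moments attains a higher order. If the two variables merely have the same law, and long jumps are excluded, the optimal order is $\delta^{k-1}$.

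## 1 Introduction

Let $W$ be a real statistic of a large random system, such as the magnetization of a spin configuration. One step of a reversible Markov chain turns $W$ into a variable $W'$ for which $(W,W')$ is exchangeable. The law of $W$ may be out of reach while the conditional moments
$$m_j(w)=\mathbf E^{W=w}(W'-W)^j,\qquad 1\le j\le k,$$
can be calculated or fitted to the output of a simulation. We ask how accurately these $k$ functions determine the law of $W$.

Stein, Diaconis, Holmes and Reinert [17, Section 5] treat $k=2$. Their Theorem 1 is an identity for the error of approximation by a prescribed density. Their Theorem 2 does the same for the density solving $m_1p=\frac12(m_2p)'$. The remainders are left to be estimated by simulation. Here we extend the approximation to every $k$, bound its error, and show that the order of the bound cannot be improved.

Section 2 states the assumptions and a basic identity. Roughly, the increments have size $\delta$, the $m_j$ are comparable to functions that are smooth on a scale $\ell\gg\delta$, and $|m_1|$ is at most of order $m_2/\ell$. The identity suggests an equation for $p$, which for $k=3$ is
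$$m_1p-\tfrac12(m_2p)'+\tfrac1{12}(m_3p)''=0 .$$
The usual Taylor, or Kramers–Moyal, expansion has $\frac16$ in place of $\frac1{12}$ and leaves a remainder of order $(\delta/\ell)^2$. For an exchangeable pair, the coefficient $\frac1{12}$ leaves a remainder of order $(\delta/\ell)^4$.

Section 3 contains the approximation theorem. Under these assumptions, $k$ moments give a relative error of order $(\delta/\ell)^{2k-2}$ over each stretch of length $\ell$, plus the local mean error made in fitting the moments. The errors add from one stretch to the next. No bound on the global solution of Stein's equation is needed, so the theorem is useful for densities with well separated modes, where that solution is exponentially large.

Section 4 constructs pairs with identical $m_1,\dots,m_k$ and different marginals. They show that the exponent $2k-2$ is optimal, and that it falls to $k-1$ when exchangeability is weakened to equality in law.

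The approach of [17] was developed into error bounds by Chatterjee and Shao [3], Eichelsbacher and Löwe [6] and Döbler [4]. For monotone drifts, Shao and Zhang [16] allow unbounded increments, and Shao, Zhang and Zhang [15] bound relative errors. Eichelsbacher [5] and Miao and Zhao [12] treat nonconvex potentials, with constants depending on the potential. These approximations use two conditional moments. Higher order expansions by Stein's method are given by Barbour [1] and Fang and Liu [8] for the normal law. Rapin and Swan [13] obtain first order corrections for a beta and a quartic limit.

The closest work is that of Braverman, Dai and Fang [2], who derive approximations to stationary laws from higher conditional moments by Taylor expansion. They prove error bounds for the two-moment approximation of the Erlang-C queue and leave guarantees for the higher approximations open. Our density differs from theirs, and our smoothness assumptions exclude that queue. It is known that symmetry can gain one order: see Fang and Koike [7] and, for detailed balance, the formal calculation of Grima, Thomas and Straube [10]. We have not found the doubling of the order for all $k$, or the matching lower bounds, in earlier work. Our theorem does not contain that of [16], which needs no pointwise bounds on conditional moments.

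## 2 Pairs and their conditional moments

This section fixes the assumptions and proves the identity through which exchangeability enters.

### 2.1 Definitions

Fix an integer $k\ge2$, an open interval $I$, a number $\delta>0$ and a function $\ell:I\to(0,\infty)$ with $|\ell(x)-\ell(y)|\le|x-y|$. Put $\epsilon=\delta/\ell$. Let $\mu$ be the law of $W$ and let $\Delta=W'-W$. The *segment* is the closed interval with endpoints $W$ and $W'$. We treat two cases together.

**Case (E).** The pair $(W,W')$ is exchangeable. Put
$$N=2k-2,\qquad c_j=\binom{k-1}{j}\frac{(2k-2-j)!}{(2k-2)!}.$$

**Case (S).** The variables $W$ and $W'$ have the same law, and almost surely $|\Delta|\le \ell(x)/200$ for every $x\in I$ on the segment. Put
$$N=k-1,\qquad c_j=\frac1{(j+1)!}.$$

In both cases $c_0=1$ and $c_1=\frac12$. Write $\mathbf E^w$ for expectation given $W=w$, and set
$$A_j(w)=c_j\,\mathbf E^w\Delta^{j+1},\qquad 0\le j<k .$$
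Let $a_0,\dots,a_{k-1}$ be smooth functions on $I$, with $a_1>0$, which serve as models for the $A_j$. The following conditions involve an integer $M$ and a number $\epsilon_0>0$, both depending only on $k$.

**(H1)** On $I$, for $0\le i\le M$ and $1\le j<k$,
$$|a_0^{(i)}|\le a_1\ell^{-1-i},\qquad |a_j^{(i)}|\le a_1\delta^{j-1}\ell^{-i}.$$

**(H2)** For $\mu$-almost every $w\in I$,
$$\mathbf E^w|\Delta|^{N+3}\le a_1\delta^{N+1},\qquad |A_0|\le a_1/\ell,\qquad \tfrac23a_1\le A_1\le 2a_1 .$$

**(H3)** $\epsilon\le\epsilon_0$ on $I$.

In Case (E) the increments may be unbounded, and no moment conditions are imposed outside $I$. The quality of the models is measured by
$$R=\sum_{j=0}^{k-1}\frac{|A_j-a_j|}{a_1\ell^{\,j-1}},\qquad \eta(y)=\mathbf E\big[R(W)\,\big|\,|W-y|\le\ell(y)/4\big].$$
Here $\eta(y)$ is defined when the conditioning interval lies in $I$, and is zero if that interval has probability zero. Exact models have $\eta=0$.

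Throughout, $C$ denotes constants depending only on $k$, and $\asymp$ means comparability up to such constants. From (H2) and the inequality $|\Delta|^j\le\delta^{j-2}\Delta^2+\delta^{j-N-3}|\Delta|^{N+3}$ we get
$$\mathbf E^w|\Delta|^j\le Ca_1\delta^{j-2},\qquad 2\le j\le N+3. \tag{1}$$
In particular $R\le C$ almost everywhere, and $\eta\le C$.

### 2.2 A basic identity

Define
$$\Gamma_t=\{\min(W,W')\le t<\max(W,W')\},\qquad K(t)=\mathbf E|W'-t|1_{\Gamma_t}.$$
For an exchangeable pair with linear regression, $K$ is a multiple of the zero bias density of Goldstein and Reinert [9].

**Proposition 1** *Let $f$ be smooth with compact support, and suppose that $\Delta$ is bounded on the event that the segment meets this support. In either case,*
$$\mathbf E\sum_{j=0}^{k-1}A_j(W)f^{(j)}(W)=\int L(t)f^{(N+1)}(t)\,dt, \tag{2}$$
*where $L$ does not depend on $f$ and $|L(t)|\le\mathbf E|\Delta|^{N+1}1_{\Gamma_t}$.*

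**Remark.** For $k=2$, Case (E) is the trapezoidal identity behind [17, Theorem 2]. For larger $k$ we replace the trapezoidal rule by Hermite's two-point formula [11]. In Case (S) we use an antiderivative of $f$, as Röllin [14] does.

**Proof of Proposition 1**

In Case (E), let $m=k-1$, $d=w'-w$ and $P(t)=(t-w)^m(t-w')^m/(2m)!$. For $0\le j\le m$,
$$P^{(2m-j)}(w)=c_j(-d)^j,\qquad P^{(2m-j)}(w')=c_jd^j .$$
Derivatives of order less than $m$ vanish at both points. Repeated integration by parts gives
$$\int_w^{w'}Pf^{(2m+1)}\,dt=\sum_{j=0}^mc_j(-d)^jf^{(j)}(w')-\sum_{j=0}^mc_jd^jf^{(j)}(w).$$
Put $G(w,w')=\sum_jc_jd^{j+1}f^{(j)}(w)$ and multiply by $-d$:
$$G(w,w')+G(w',w)=-d\int_w^{w'}Pf^{(2m+1)}\,dt .$$
At $(W,W')$ the two terms on the left have the same expectation. This proves (2) with
$$L(t)=-\frac{1}{2\,(2m)!}\,\mathbf E|\Delta|(t-W)^m(t-W')^m1_{\Gamma_t}.$$

In Case (S), an antiderivative $F$ of $f$ is bounded, so $\mathbf E[F(W')-F(W)]=0$. Taylor's formula gives (2) with $L(t)=-\mathbf E\,\mathrm{sgn}(\Delta)(W'-t)^k1_{\Gamma_t}/k!$. ∎

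## 3 Distributional approximations

We first define the approximating density and state the theorem, with examples. Section 3.2 proves it on a single stretch of length $\ell$, and Section 3.3 joins the stretches.

### 3.1 The approximation theorem

Identity (2) suggests solving $\sum_j(-1)^j(a_jp)^{(j)}=0$. We do this approximately by iterating on the logarithmic derivative, as in the WKB method. Let $b_j=a_j/a_1$, let $\partial$ denote differentiation, and put
$$\theta_0=b_0,\qquad \theta_{n+1}=b_0+\sum_{j=2}^{k-1}(-1)^j(\partial+\theta_n)^jb_j .$$
The set $I_0=\{x\in I:[x-\ell(x)/2,\,x+\ell(x)/2]\subset I\}$ is an open interval. Fix $x_0\in I_0$ and define
$$p(w)=\frac1{a_1(w)}\exp\int_{x_0}^w\theta_{N-1}(x)\,dx. \tag{3}$$
Thus $p$ is positive and requires only one integration. Finally, put
$$|h|_r=\sum_{i=0}^r\ell^{\,i}|h^{(i)}|,\qquad D(w)=\left|\int_{x_0}^w\frac{\epsilon(x)^N+\eta(x)}{\ell(x)}\,dx\right| .$$

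**Theorem 1** *For every $k\ge2$ there are $M$, $\epsilon_0$ and $C$, depending only on $k$, with the following property. Assume (H1)–(H3), either in Case (E), where $N=2k-2$, or in Case (S), where $N=k-1$. Then there is a constant $\kappa\ge0$ such that, for every integer $1\le r\le N$ and every $h\in C^r$ with compact support in $I_0$,*
$$\left|\mathbf Eh(W)-\kappa\int hp\,dw\right|\le C\kappa\int\Big\{D|h|+(\epsilon^r+\eta)|h|_r\Big\}e^{CD}p\,dw. \tag{4}$$

**Remark.** For $k=2$ and exact models, (3) is the density of [17, Theorem 2]. For $k=2$, $a_1=\lambda$ and $a_0=\lambda p_*'/p_*$, it is proportional to the prescribed density $p_*$, which is the kind of target considered in [17, Theorem 1].

**Remark.** The right side of (4) carries the weight $\kappa p$. The bound therefore remains informative where $W$ is very unlikely to fall. The models may come from a simulation, in which case their errors enter through the local mean $\eta$.

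Normalization removes $\kappa$.

**Corollary 1** *Under the assumptions of Theorem 1, let $J=(u,v)$ contain $x_0$, with $[u,v]\subset I_0$ and $D\le1$ on $J$. Rescale $p$ so that $\int_Jp=1$, and let $Z$ have density $p1_J$. Put*
$$\tau_r=\mathbf E(D+\epsilon^r+\eta)(Z),\qquad J'=[u+\ell(u)/2,\ v-\ell(v)/2].$$

*(a) Let $1\le r\le N$, and let $h$ be measurable with $|h|\le1$. If $h$ is $C^r$ on $J$ with $|h|_r\le1$ there, then*
$$|\mathbf Eh(W)-\mathbf Eh(Z)|\le C\{\tau_r+\mathbf P(W\notin J')+\mathbf P(Z\notin J')\}.$$

*(b) If $\mathbf P(W\in J)>0$, then*
$$\sup_z|\mathbf P(W\le z\mid W\in J)-\mathbf P(Z\le z)|\le C\{\tau_1+\sup_J(\delta+\ell\eta)p\}.$$

**Example 1** *(Central limit scaling.)* Suppose that a sequence of exchangeable pairs satisfies (H1)–(H3) on $|w|<2n^{1/8}$, with exact models, $\delta\asymp n^{-1/2}$ and $\ell\asymp(1+|w|)^{-1}$. With $x_0=0$,
$$D(w)\le Cn^{-(k-1)}(1+|w|)^{2k}.$$
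Take $J=(-n^{1/8},n^{1/8})$. If each moment of $W$ and $Z$ stays bounded, part (a) gives an error $O(n^{-(k-1)})$ for bounded $h$ with $2k-2$ bounded continuous derivatives. Three moments give $n^{-2}$ and four give $n^{-3}$.

**Example 2** *(Two modes.)* Let $W$ be the mean spin in the Curie–Weiss model with $n$ spins at inverse temperature $\beta$. Its law is known, so this example only illustrates the range of the theorem. Resampling a random spin gives $\Delta=\pm2/n$ with probabilities $s(\pm w)$, where
$$s(w)=\tfrac14(1-w)\{1+\tanh(\beta(w+1/n))\}.$$
We use the exact models $a_j=c_j(2/n)^{j+1}\{s(w)-(-1)^js(-w)\}$.

Let $\beta=1+\gamma^2$, with $\gamma\ge n^{-1/4}$ sufficiently small, and let $I=(-5\gamma,5\gamma)$. The odd function $s(w)-s(-w)$ has derivative $O(\gamma^2)$ at zero, so its $i$th derivative is $O(\gamma^{3-i})$ on $I$. Also $a_1\asymp n^{-2}$. Hence (H1)–(H3) hold with $\delta\asymp1/n$ and a constant $\ell\asymp1/(n\gamma^3)$. On $J=(-4\gamma,4\gamma)$, part (b) gives the bound
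$$C(\gamma^3+n\gamma^{6k-2}).$$
The two modes lie in $J$, and the logarithmic barrier between them has height of order $n\gamma^4$. The bound tends to zero for barriers of height $o(n^{1-2/(3k-1)})$. By comparison, the solution of Stein's equation for the half-line $(-\infty,0]$ takes the value $1/(4p(0))$ at the top of the barrier.

### 3.2 Local estimates

Fix $x\in I_0$. The assumptions and the construction of $p$ respect affine changes of variable, so we may take $x=0$ and $\ell(0)=1$. Then $\delta\le\epsilon_0$, and $\frac12\le\ell\le\frac32$ on $B=[-\frac12,\frac12]$. Put $q=a_1p$, multiply $p$ by a constant so that $q(0)=1$, and define on $B$
$$d\nu=d\mu/p=a_1\,d\mu/q.$$

In this subsection, an $O(\cdot)$ bound for a smooth function on $B$ includes its derivatives. The number of derivatives used is bounded in terms of $k$, and $M$ is chosen to cover them.

By (H1), $a_1\asymp a_1(0)$, $b_0=O(1)$, and $b_j=O(\delta^{j-1})$ for $j\ge1$. Hence $\theta_n=O(1)$ for $n\le N$, and $\theta_1-\theta_0=O(\delta)$. For $n\ge1$, the difference $\theta_{n+1}-\theta_n$ is a sum of products. Each product contains a derivative of some $b_j$ with $j\ge2$ and a derivative of $\theta_n-\theta_{n-1}$, possibly of order zero. By induction, $\theta_{n+1}-\theta_n=O(\delta^{n+1})$.

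Since $q'=\theta_{N-1}q$, the functions $q$ and $p/p(0)$ and their reciprocals are $O(1)$. Moreover,
$$\sum_{j=0}^{k-1}(-1)^j(a_jp)^{(j)}=q(\theta_N-\theta_{N-1})=O(\delta^N). \tag{5}$$

In Case (S), $|\Delta|\le1/100$ whenever the segment meets $B$. In Case (E) we arrange this by replacing $W'$ with $W$ on $\{|\Delta|>1/100\}$. The replacement preserves exchangeability, the law $\mu$ and all upper bounds on absolute moments. By (H2), it changes each $A_j$ by at most $Ca_1\delta^{N+1}$.

For the rest of this subsection, $\Delta$, $A_j$, $K$ and $L$ refer to the modified pair, while $R$ and $\eta$ keep their original meaning. For small $\epsilon_0$, almost everywhere on $B$,
$$A_1\ge a_1/2,\qquad |A_0|\le3a_1,\qquad |A_j-a_j|\le Ca_1(R+\delta^N). \tag{6}$$
Write $K_0=K(0)$.

**Lemma 1** *With this notation,*

*(a) $\nu([s,s+\delta])\le C\delta K_0$ for $|s|\le2/5$;*

*(b) $\nu([-1/64,1/64])\ge K_0/C$;*

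*(c) $|L(t)|\le C\delta^NK_0$ for $|t|\le1/8$.*

**Proof of Lemma 1**

For $\lambda=\pm9$ and $t\in B$, put
$$\Phi_\lambda(t)=\mathbf E(e^{\lambda W'}-e^{\lambda t})(1_{W\le t}-1_{W'\le t}).$$
We have $(W'-t)(1_{W\le t}-1_{W'\le t})=|W'-t|1_{\Gamma_t}$. The mean value theorem therefore gives $\Phi_\lambda(t)/\lambda\asymp K(t)$.

Because $W$ and $W'$ have the same law, the term $e^{\lambda t}$ can be dropped, and for $s<t$ in $B$,
$$\Phi_\lambda(t)-\Phi_\lambda(s)=\mathbf E(e^{\lambda W'}-e^{\lambda W})1_{s<W\le t}.$$
Now $e^y-1\ge y+y^2/3$ for $|y|\le1$. By (6),
$$\mathbf E^w(e^{\lambda\Delta}-1)\ge(-3|\lambda|+\lambda^2/3)a_1=0 .$$
Thus $\Phi_9$ and $\Phi_{-9}$ are both nondecreasing on $B$. The first is comparable to $K$ and the second to $-K$. It follows that $K\asymp K_0$ on $B$.

By (H2) and (6), $\mathbf E^w\Delta^21_{|\Delta|\le2\delta}\ge a_1/2$. Since $\int|W'-t|1_{\Gamma_t}\,dt=\Delta^2/2$,
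$$\frac14\int_{[s,s+\delta]}a_1\,d\mu\le\int_{s-2\delta}^{s+3\delta}K\,dt,\qquad \int_{-1/200}^{1/200}K\,dt\le\mathbf EA_1(W)1_{|W|\le3/200}.$$
These inequalities prove (a) and (b).

On $\Gamma_t$ we have $|W-t|\le|\Delta|\le1/100$. By (1),
$$\mathbf E^w|\Delta|^{N+1}1_{\Gamma_t}\le Ca_1\delta^{N-1}\min\{1,\ \delta^2|w-t|^{-2}\}.$$
Summing over intervals of length $\delta$ and using (a) proves (c). ∎

Write $\|g\|_i=\sum_{j\le i}\int|g^{(j)}|\,dw$ and $\rho=\int_{[-1/8,1/8]}R\,d\nu$. The next lemma says that $\nu$ is nearly a multiple of Lebesgue measure.

**Lemma 2** *If $1\le r\le N$ and $\phi\in C^{r+1}$ is supported in $[-1/16,1/16]$, then*
$$\left|\int\phi'\,d\nu\right|\le C(\delta^rK_0+\rho)\|\phi\|_{r+1}.$$

**Proof of Lemma 2**

Assume $\|\phi\|_{r+1}=1$. On an interval of length $\delta$, the supremum of $|g|$ is at most the integral of $\delta^{-1}|g|+|g'|$. By Lemma 1(a), every $g\in C^1$ supported in $[-1/8,1/8]$ therefore satisfies
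$$\int|g|\,d\nu\le CK_0\int(|g|+\delta|g'|)\,dw. \tag{7}$$

*Smoothing.* Choose a smooth kernel supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,N$. Let $\phi_\delta$ be the convolution of $\phi$ with this kernel at scale $\delta$. Taylor's formula gives
$$\int|\phi'-\phi_\delta'|\,dw\le C\delta^r,\qquad \int|\phi''-\phi_\delta''|\,dw\le C\delta^{r-1}.$$
By (7), it is enough to bound $\int\phi_\delta'\,d\nu$. We also have
$$\|\phi_\delta\|_i\le C\sigma_i,\qquad\text{where }\ \sigma_i=\delta^{-\max(i-r-1,\,0)}.$$
Note that $\delta\sigma_{i+1}\le\sigma_i$ and $\delta^N\sigma_{N+1}=\delta^r$.

*An approximate solution with compact support.* Lagrange's identity reads
$$p\sum_ja_jf^{(j)}=(\mathcal Cf)'+f\sum_j(-1)^j(a_jp)^{(j)}, \tag{8}$$
where
$$\mathcal Cf=\sum_{j=1}^{k-1}\sum_{i=0}^{j-1}(-1)^i(b_jq)^{(i)}f^{(j-1-i)} .$$
The term $j=1$ is $qf$. The $j$th term has order $j-1$ and coefficients $O(\delta^{j-1})$. Hence the differential operator $Tg=g-\mathcal C(g/q)$ satisfies
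$$\|Tg\|_i\le C\sum_{l=1}^{k-2}\delta^l\|g\|_{i+l}.$$
By induction, $\|T^n\phi_\delta\|_i\le C\delta^n\sigma_{i+n}$ for $n\le N$. Put
$$f=\frac1q\sum_{n=0}^{N-1}T^n\phi_\delta .$$
Then $f$ is supported in $[-1/8,1/8]$, $\|f\|_i\le C\sigma_i$, and $\mathcal Cf=\phi_\delta-T^N\phi_\delta$. Integrate (8) against $\nu$ and use (5) and (7):
$$\left|\int\phi_\delta'\,d\nu-\mathbf E\sum_ja_j(W)f^{(j)}(W)\right|\le CK_0\delta^r .$$

*The expectation.* Proposition 1 and Lemma 1(c) give
$$\left|\mathbf E\sum_jA_j(W)f^{(j)}(W)\right|\le CK_0\delta^N\sigma_{N+1}=CK_0\delta^r .$$
It remains to bound $\int|A_j-a_j||f^{(j)}|\,d\mu$.

If $j\le r$, then $\sup|f^{(j)}|\le\|f\|_{j+1}\le C$, and (6) gives the bound $C(\rho+\delta^NK_0)$. If $j>r$, then $|A_j|+|a_j|\le Ca_1\delta^{j-1}$ by (1) and (H1). In this case (7) gives the bound $CK_0\delta^{j-1}\sigma_j=CK_0\delta^r$. ∎

We now state the result in the original coordinates. Fix a smooth $\chi$ with $1_{[-1/64,1/64]}\le\chi\le1_{[-1/32,1/32]}$. For $x\in I_0$, put
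$$\chi_x(w)=\chi\Big(\frac{w-x}{\ell(x)}\Big),\qquad \kappa(x)=\frac{\mathbf E\chi_x(W)}{\int\chi_xp\,dw},$$
$$U_x=\{w:|w-x|\le\ell(x)/16\},\qquad e_r(x)=\inf_{U_x}(\epsilon^r+\eta).$$

**Lemma 3** *If $1\le r\le N$ and $h\in C^r$ is supported in $U_x$, then*
$$\left|\mathbf Eh(W)-\kappa(x)\int hp\,dw\right|\le C\kappa(x)\,e_r(x)\int|h|_r\,p\,dw .$$

**Proof of Lemma 3**

The assertion is unchanged by the normalizations above, so we use them again. Let
$$\tilde h=h-\chi\,\frac{\int hp}{\int\chi p},\qquad \phi(w)=\int_{-\infty}^w\tilde hp .$$
Then $\phi$ is supported in $U_0$ and $\|\phi\|_{r+1}\le C\int|h|_rp$. The difference to be estimated equals $\int\phi'\,d\nu$.

For $y\in U_0$, the interval defining $\eta(y)$ contains $[-1/8,1/8]$ and lies in $[-2/5,2/5]$. Lemma 1(a) and $p\asymp p(0)$ therefore give $\rho\le CK_0\eta(y)$. Also $\delta\le2\epsilon(y)$. Finally, $K_0\le C\kappa(0)$ by Lemma 1(b). Lemma 2 completes the proof. ∎

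### 3.3 Joining the local estimates

**Proof of Theorem 1**

Starting at $x_0$, put $x_{n+1}=x_n+\ell(x_n)/64$ for $n\ge0$ and $x_{n-1}=x_n-\ell(x_n)/64$ for $n\le0$. Continue as long as the points remain in $I_0$. The steps are bounded below by (H3), so $\Sigma=\sum_n\chi_{x_n}\ge1$ on $I_0$. Since $\ell$ is Lipschitz, each point belongs to at most $C$ of the intervals $U_{x_n}$. Set $\kappa=\kappa(x_0)$.

Consider $n\ge0$; negative indices are treated symmetrically. The function $\chi_{x_{n+1}}$ is supported in $U_{x_n}$, and $\int|\chi_{x_{n+1}}|_N\,p\le C\int\chi_{x_{n+1}}p$. Lemma 3 with $r=N$ gives
$$|\kappa(x_{n+1})-\kappa(x_n)|\le C\kappa(x_n)e_N(x_n).$$
Consequently,
$$|\kappa(x_n)-\kappa|\le\kappa(e^{CS_n}-1),\qquad S_n=\sum_{0\le i<n}e_N(x_i).$$

Let $w\in U_{x_n}\cap I_0$. We have $e_N(x_i)\le C\{D(x_{i+1})-D(x_i)\}$, so the indices with $x_{i+1}\le w$ contribute at most $CD(w)$ to $S_n$. For each remaining index,
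$$x_i-\ell(x_i)/16\le x_n-\ell(x_n)/16\le w<x_{i+1},$$
and so $w\in U_{x_i}$. There are at most $C$ such indices, and each contributes at most $(\epsilon^N+\eta)(w)$. Thus $S_n\le C(D+\epsilon^N+\eta)(w)$. Since $\epsilon^N+\eta\le C$, on $U_{x_n}\cap I_0$ we obtain
$$\kappa(x_n)\le C\kappa e^{CD},\qquad |\kappa(x_n)-\kappa|\le C\kappa(D+\epsilon^N+\eta)e^{CD}. \tag{9}$$

Write $h$ as the finite sum of the functions $h_n=h\chi_{x_n}/\Sigma$. They satisfy $\sum_n|h_n|=|h|$ and $|h_n|_r\le C|h|_r1_{U_{x_n}}$. By Lemma 3,
$$\left|\mathbf Eh_n(W)-\kappa\int h_np\right|\le|\kappa(x_n)-\kappa|\int|h_n|p+C\kappa(x_n)\int(\epsilon^r+\eta)|h_n|_r\,p .$$
Insert (9) and sum over $n$ to obtain (4). ∎

**Proof of Corollary 1**

In each part, let $\tau$ be the expression in braces. We may assume that $\tau$ is smaller than a constant depending on $k$, since otherwise the claim is trivial.

For (a), choose a smooth $\zeta$ with compact support in $J$ such that $1_{J'}\le\zeta\le1$ and $|\zeta|_N\le C$. Theorem 1 applied to $h\zeta$ gives
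$$|\mathbf Eh(W)-\kappa\mathbf Eh(Z)|\le C(1+\kappa)\tau .$$
The choice $h=1$ shows that $|\kappa-1|\le C\tau$, and (a) follows.

For (b), let $u<z\le v$. Approximate $1_{(u,z)}$ from below by smooth functions with compact support in $(u,z)$ and $\int|h'|\le2$. Theorem 1 with $r=1$ gives
$$|\mathbf P(u<W<z)-\kappa\mathbf P(Z<z)|\le C\kappa\tau .$$
The choice $z=v$ shows that $\kappa>0$ and $|\mathbf P(W\in J)/\kappa-1|\le C\tau$. Divide, and take limits from the right in $z$. ∎

## 4 Limits of accuracy

We show that the orders in Theorem 1 reflect the information contained in $k$ moments. Call two pairs *indistinguishable on $I$* if both satisfy (H1)–(H3) with the same $\ell$, $\delta$ and $a_0,\dots,a_{k-1}$, and these models are exact for both.

**Theorem 2** *Fix $k\ge2$ and one of the Cases (E) and (S), with its value of $N$. There are constants $c,\ell>0$, depending only on $k$, such that for all sufficiently small $\delta$ each of the following holds for some two pairs $(W,W')$ and $(\tilde W,\tilde W')$ belonging to that case.*

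*(a) The pairs are indistinguishable on $\mathbf R$, and $\mathbf E\cos5\tilde W-\mathbf E\cos5W\ge c\delta^N$.*

*(b) The pairs are indistinguishable on $\mathbf R$, and for each $1\le r\le N$ some $h$ with $|h|_r\le1$ has $\mathbf Eh(W)-\mathbf Eh(\tilde W)\ge c\delta^r$.*

*(c) In Case (E), the pairs are indistinguishable on $(1,\infty)$, and $W$ and $\tilde W$ are exponential with rates differing by at least $c\delta^N$.*

**Remark.** Any approximation computed from the first $k$ conditional moments is the same for the two pairs. By (a), it errs by at least $c\delta^N/2$ for one of them, on a fixed smooth test function. Part (b) shows that the term $\epsilon^r$ in (4) is needed. In (c), the logarithm of the ratio of the densities changes by at least $c\delta^N$ per unit length, so the accumulation described by $D$ does occur.

The proof uses the $k\times k$ matrix
$$Q_{jl}(z)=l^j\{e^{lz/2}+(-1)^je^{-lz/2}\},\qquad 1\le j,l\le k .$$

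**Lemma 4** *For small complex $z\ne0$ the matrix $Q(z)$ is invertible. The $j$th column of its inverse is $z^{j-2k}$ times a vector analytic at zero.*

**Proof of Lemma 4**

The functions $F_j(y)=y^j\{e^{y/2}+(-1)^je^{-y/2}\}$ are even and vanish at zero. Let $\Lambda_{jn}$ be the coefficient of $y^{2n}$ in $F_j$, for $1\le j,n\le k$.

Suppose that a row vector $(\lambda_j)$ annihilates $\Lambda$, and put $P(y)=\sum_j\lambda_jy^{j-1}$. Then
$$P(y)e^{y/2}-P(-y)e^{-y/2}=O(y^{2k+1}).$$
The left side is annihilated by $(\partial^2-\frac14)^k$, which has order $2k$. It therefore vanishes identically, and this forces $P=0$. Thus $\Lambda$ is invertible.

It follows that $(\Lambda^{-1}F)_n(y)=y^{2n}+O(y^{2k+2})$. Since $z^jQ_{jl}(z)=F_j(lz)$,
$$Q(z)=\mathrm{diag}(z^{-j})\,\Lambda\,\mathrm{diag}(z^{2n})\,V(z),$$
where $V$ is analytic and $V_{nl}(0)=l^{2n}$. This last matrix is an invertible Vandermonde matrix, and the claim follows. ∎

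**Proof of Theorem 2**

*A family of exchangeable pairs.* Let $t>0$ be small. Take a probability density $\pi$ and nonnegative functions $\gamma_1,\dots,\gamma_k$ with
$$\sum_l\{\gamma_l(w+lt/2)+\gamma_l(w-lt/2)\}\le\pi(w). \tag{10}$$
Give $W$ the density $\pi$. Given $W=w$, let $\Delta=\pm lt$ with probability $\gamma_l(w\pm lt/2)/\pi(w)$, and let $\Delta=0$ otherwise. Detailed balance holds, so the pair is exchangeable. Writing $e^{s\partial}$ for translation by $s$,
$$\pi(w)\,\mathbf E^w\Delta^j=t^j\,(Q(t\partial)\gamma)_j(w). \tag{11}$$

Let $g$ be the probability density proportional to
$$\left\{\frac{\sin^2(w/2)}{w^2}+\frac{\cos^2(w/2)}{(w-\pi)^2}\right\}^2,$$
where $\pi$ in this display is the usual constant. Then $g\asymp(1+|w|)^{-4}$, and the Fourier transform of $g$ is supported in $[-2,2]$.

A Fourier multiplier with support in a fixed compact set and six bounded derivatives has a convolution kernel of size $O((1+|w|)^{-6})$. It therefore maps functions bounded by $g$ to functions bounded by $Cg$. In particular, every derivative of $g$ is bounded by a multiple of $g$.

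Our first pair has density $g$ and $\gamma_l=g/(8k)$. For small $t$, the left side of (10) is at most $3g/8$. Put $y=Q(t\partial)\gamma$. Then $y_2\asymp g$, and for $i\le M$,
$$|y_1^{(i)}|\le Ctg,\qquad |y_j^{(i)}|\le Cg .$$
By (11), conditions (H1)–(H3) hold on $\mathbf R$ with exact models, a sufficiently small constant $\ell$, and $\delta$ equal to a sufficiently large constant multiple of $t$. For small $t$, the jump restriction of Case (S) also holds.

*Proof of (a) in Case (E).* Let $Y_j=y_j\cos5w$. Its Fourier transform is supported in $3\le|\xi|\le7$. Define the real vector of functions $v=Q(t\partial)^{-1}Y$ by Fourier multiplication, with the multiplier cut off smoothly to $2\le|\xi|\le8$. By Lemma 4,
$$|v_l|\le C\Big(t^{1-2k}\,t+\sum_{j=2}^kt^{j-2k}\Big)g\le Ct^{-N}g .$$
For a sufficiently small constant $b>0$, put
$$\tilde\gamma=\gamma+bt^Nv,\qquad \tilde g=g\,(1+bt^N\cos5w).$$
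Then $0\le\tilde\gamma_l\le2\gamma_l$. Since $\int g\cos5w\,dw=0$, the function $\tilde g$ is a probability density, and (10) holds for $\tilde\gamma$ and $\tilde g$. Moreover,
$$Q(t\partial)\tilde\gamma=y\,(1+bt^N\cos5w).$$
By (11), the two pairs have the same first $k$ conditional moments. Finally, $\mathbf E\cos5W=0$ and $\mathbf E\cos5\tilde W=bt^N/2$.

*Proof of (a) in Case (S).* Keep the first pair and the formula for $\tilde g$, now with $N=k-1$. For the first pair, the event $\{W\in dw,\ \Delta=lt\}$ has density $g(w+lt/2)/(8k)$ when $0<|l|\le k$. We add $bt^Nv_l$ to this density for $l\in\{-1,1,2,\dots,k\}$, and put the remaining mass of $\tilde g$ on $\Delta=0$. The conditional moments are preserved, and the two marginals agree, provided that
$$\sum_ll^jv_l=Y_j\quad(1\le j\le k),\qquad \sum_l(e^{-lt\partial}-1)v_l=0 .$$
Write
$$e^{-lz}-1=\sum_{j=1}^k\frac{(-lz)^j}{j!}+(-z)^{k+1}r_l(z),$$
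where $r_l$ is entire and $r_l(0)=l^{k+1}/(k+1)!$. Given the first $k$ equations, the last one follows from
$$\sum_lr_l(t\partial)v_l=-\sum_{j=1}^k\frac{(-t\partial)^{j-k-1}Y_j}{j!}.$$
The right side is bounded by $Ct^{1-k}g$. At $z=0$, the matrix of these $k+1$ equations is an invertible Vandermonde matrix, up to a factor in its last row. Fourier multiplication thus gives a real solution with $|v_l|\le Ct^{-N}g$. For small $b$ all masses are nonnegative, and the conclusion follows as before.

*Proof of (b).* Keep the jump probabilities of the first pair. Give $W$ masses proportional to $g$ on $t\mathbf Z$, and give $\tilde W$ masses proportional to $g$ on $t(\mathbf Z+\frac12)$. Both pairs are exchangeable and have the same exact models. Let $h$ be the cosine wave of period $t$ and amplitude $t^r$. It equals $t^r$ on the first lattice and $-t^r$ on the second, and $|h|_r\le C$. Dividing $h$ by $C$ proves (b).

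*Proof of (c).* For $\lambda$ near one and $v\in[0,2]^k$, take the density $\lambda e^{-\lambda w}1_{w>0}$ and
$$\gamma_l(x)=\frac{\lambda v_l}{8k}\,e^{-\lambda x}1_{x>lt/2}.$$
Condition (10) holds for small $t$. For $w>1$,
$$\mathbf E^w\Delta^j=\frac{t^j}{8k}\,(Q(-\lambda t)v)_j .$$
The first pair has $\lambda=1$ and $v=\mathbf 1=(1,\dots,1)$. It satisfies (H1)–(H3) on $(1,\infty)$, since its conditional moments are constant, with $A_0=O(t^2)$ and $A_1\asymp t^2$.

For the second pair, take $\lambda=1+bt^N$ and $v=Q(-\lambda t)^{-1}Q(-t)\mathbf 1$, so that the conditional moments agree. By Lemma 4,
$$\|v-\mathbf 1\|\le Ct^{1-2k}\,\|Q(-t)-Q(-\lambda t)\|\le Cb .$$
Thus $v\in[0,2]^k$ for small $b$, and the two rates differ by $bt^N$. ∎
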